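# A Short Stability Proof for Generalized Nash Equilibrium Seeking in Population Games over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Martinez-Piazuelo, Ocampo-Martinez, and Quijano showed that a distributed payoff mechanism makes the generalized Nash equilibria of certain contractive aggregative population games locally asymptotically stable. Their theorem assumes a strongly connected weight-balanced network, full-rank affine equality constraints with a strictly positive feasible point, and Nash stationary δ-passive evolutionary dynamics with informative dissipation. We give a short, self-contained proof under the same hypotheses. After a rescaling, the whole mechanism is one linear integral controller, and a single energy computation applies to it. Whenever the energy stays constant, the state is a polynomial in time, so a bounded solution of constant energy is at rest. An example shows that these hypotheses do not imply global convergence.

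## I. INTRODUCTION

Let a society consist of $P\ge2$ populations, indexed by $\mathcal P=\{1,\dots,P\}$. Population $k$ spreads a mass $m^k>0$ over $n^k\ge2$ strategies, so its state lies in
$$\Delta^k=\{x^k\in\mathbb R^{n^k}_{\ge0}:\mathbf 1^\top x^k=m^k\}.$$
The state of the society is $x=\operatorname{col}(x^k)_{k\in\mathcal P}\in\Delta=\Delta^1\times\dots\times\Delta^P\subset\mathbb R^n$. The game is specified by a fitness vector $f(x)=\operatorname{col}(f^k(x))_{k\in\mathcal P}$. The populations are also coupled by the constraint $Ax=b$, where $A=[A^1,\dots,A^P]$ and $b=\sum_k b^k$, with $A^k\in\mathbb R^{c\times n^k}$ and $b^k\in\mathbb R^c$. The feasible set is $\mathcal X=\{x\in\Delta:Ax=b\}$.

*Definition 1 (Generalized Nash equilibrium (GNE)):* A state $x\in\mathcal X$ is a GNE if it maximizes $y\mapsto y^\top f(x)$ over $\mathcal X$. The set of such states is written $\operatorname{GNE}(f)$.

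**Problem statement:** Agents revise their strategies in response to a payoff vector $p=\operatorname{col}(p^k)_{k\in\mathcal P}$. Each $p^k$ comes from a payoff provider that observes only $x^k$ and exchanges messages with its neighbors in a network. Martinez-Piazuelo, Ocampo-Martinez, and Quijano designed dynamics for these providers and showed that they make $\operatorname{GNE}(f)$ asymptotically stable [1, Theorem 1]. We seek a simpler proof of that theorem, and we keep its hypotheses. Those on the game follow, and those on the network and the agents appear in Sections II and III.

*Standing Assumption 1:* For each $k$, $f^k(x)=\tilde f^k(x^k)-C^{k\top}Cx$, where $C=[C^1,\dots,C^P]$ and $C^k\in\mathbb R^{r\times n^k}$. The map $\tilde f^k:\mathbb R^{n^k}_{\ge0}\to\mathbb R^{n^k}$ is continuously differentiable and contractive, that is, $v^\top\mathrm D\tilde f^k(x^k)v\le0$ for all $x^k$ and $v$.

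*Standing Assumption 2:* Some point of $\mathcal X$ has only positive entries. The matrix $\operatorname{col}(A,A_\Delta)$ has full row rank, where $A_\Delta x=\operatorname{col}(\mathbf 1^\top x^k)_{k\in\mathcal P}$.

This note makes two contributions:

- i) A proof of [1, Theorem 1] from two short lemmas, one on equilibria and one on energy. Beyond basic facts about differential equations, it uses only Brouwer's fixed point theorem and linear programming duality.
- ii) An example that meets all the hypotheses and has a solution staying away from $\mathcal X$ forever. The stability in the theorem is therefore local in general.

**Related work:** The only earlier proof we know of is that of [1]. It splits the payoff dynamics into two parallel systems, reduces the order of each by an orthogonal change of basis, and combines two general propositions with four lemmas. One of those lemmas identifies a largest invariant set. Here there is one system and no reduced-order model, and the invariant set analysis is replaced by the fact that bounded polynomials are constant. The detailed proofs for [1] are in a separate supplement that we have not seen. Our comparison is thus with the argument as laid out in that paper, and individual computations may coincide.

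Most of our ingredients are known. Adding a storage function for the agents to one for the payoffs is the method of [2], [3], which [1] also follows. The convergence theorems of [3] do not apply directly, since they require the payoff state to be bounded for every admissible input, and the mechanism of [1] integrates $Ax-b$. Taking the squared velocity as a storage function is Krasovskii's idea, used for primal-dual dynamics in [4], [5]. The gradient identity in the proof of Lemma 2 appears in [6, Section III-B]. Duality and compactness of the equilibria were used for equality-constrained population games in [7], and our bound on the multipliers is the usual Slater argument, as in [8, Theorem 3.2].

**Notation:** The operators $\operatorname{col}$ and $\operatorname{diag}$ stack their arguments vertically and block-diagonally. We write $\otimes$ for the Kronecker product, $\mathrm D$ for the Jacobian, and $\mathbf 1$ for a vector of ones. Norms and distances are Euclidean, and $\tilde f(x)=\operatorname{col}(\tilde f^k(x^k))_{k\in\mathcal P}$.

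## II. THE PAYOFF DYNAMICS MODEL (PDM)

The providers communicate over a digraph with weight matrix $W=(w_{k\ell})\in\mathbb R_{\ge0}^{P\times P}$ and Laplacian $L=\operatorname{diag}(W\mathbf 1)-W$.

*Standing Assumption 3:* Every node can be reached from every other node, and the weights are balanced: $W\mathbf 1=W^\top\mathbf 1$.

In the PDM of [1], provider $k$ holds $q_1^k,q_2^k\in\mathbb R^r$ and $q_3^k,q_4^k\in\mathbb R^c$, and runs
$$
\begin{aligned}
\dot q_1^k&=-q_1^k-\sum_\ell w_{k\ell}(q_1^k-q_1^\ell)-\sum_\ell w_{\ell k}(q_2^k-q_2^\ell)+C^kx^k,\\
\dot q_2^k&=\sum_\ell w_{k\ell}(q_1^k-q_1^\ell),\\
\dot q_3^k&=-\sum_\ell w_{k\ell}(q_3^k-q_3^\ell)-\sum_\ell w_{\ell k}(q_4^k-q_4^\ell)+A^kx^k-b^k,\\
\dot q_4^k&=\sum_\ell w_{k\ell}(q_3^k-q_3^\ell),\\
p^k&=\tilde f^k(x^k)-PC^{k\top}q_1^k-A^{k\top}q_3^k.
\end{aligned}\tag{1}
$$
(The term $C^kx^k$ is printed with a transpose in [1, (1a)]. The form above is the one required by the dimensions and used in [1, (7a)].)

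Group the variables as
$$z^k=\operatorname{col}(\sqrt P\,q_1^k,\;q_3^k),\qquad s^k=\operatorname{col}(\sqrt P\,q_2^k,\;q_4^k),$$
and set $B^k=\operatorname{col}(\sqrt P\,C^k,A^k)$ and $\beta^k=\operatorname{col}(0_r,b^k)$. Stack $z$, $s$, and $\beta$ over $k$, and let
$$B=\operatorname{diag}(B^k)_{k\in\mathcal P},\qquad \bar L=L\otimes I_{r+c},\qquad J=I_P\otimes\operatorname{diag}(I_r,0_{c\times c}).$$
Since the weights are balanced, (1) becomes
$$
\dot z=-(J+\bar L)z-\bar L^\top s+Bx-\beta,\qquad \dot s=\bar Lz,\qquad p=\tilde f(x)-B^\top z.\tag{2}
$$

*Remark 1:* Balance also gives
$$v^\top\bar Lv=\tfrac12\sum_{k,\ell}w_{k\ell}\|v^k-v^\ell\|^2\ge0 .$$
By connectivity, equality holds only for *consensus vectors*, those whose blocks $v^k$ all agree. These vectors therefore form the kernel of both $\bar L$ and $\bar L^\top$. Hence both matrices have as range the orthogonal complement $\mathcal Z=\{v:\sum_kv^k=0\}$, and both are invertible on $\mathcal Z$.

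## III. STABILITY ANALYSIS

The agents are modeled as in [1].

*Definition 2 (Evolutionary dynamics model (EDM)):* An EDM is a system $\dot x=\mathcal V(x,p)$, where $\mathcal V:\Delta\times\mathbb R^n\to\mathbb R^n$ is Lipschitz and $\mathcal V(x,p)$ lies in the tangent cone of $\Delta$ at $x$. It is *Nash stationary* if $\mathcal V(x,p)=0$ exactly when $x$ maximizes $y\mapsto y^\top p$ over $\Delta$. This is Condition C5) of [1].

*Definition 3 (δ-passive EDM):* An EDM is δ-passive if there are a continuously differentiable $S:\mathbb R^n_{\ge0}\times\mathbb R^n\to\mathbb R_{\ge0}$ and a function $\sigma\ge0$ such that, for all $x\in\Delta$ and $p,v\in\mathbb R^n$,
$$
\nabla_xS(x,p)^\top\mathcal V(x,p)+\nabla_pS(x,p)^\top v\le-\sigma(x,p,v)+v^\top\mathcal V(x,p),\tag{3}
$$
and $S(x,p)=0\Leftrightarrow\mathcal V(x,p)=0$. The dissipation $\sigma$ is *informative* if $\sigma(x,p,0)=0\Leftrightarrow\mathcal V(x,p)=0$.

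An EDM and the PDM (1) form a closed loop whose vector field is Lipschitz and keeps $x$ in $\Delta$. Its solutions thus exist for all $t\ge0$, are unique, and depend continuously on the initial state. Let $\mathcal E$ be its set of equilibria. As in [1, Propositions 1 and 2], stability of $\operatorname{GNE}(f)$ is expressed through $\mathcal E$.

We use the state $\xi=(x,z,s)$, since the rescaling alters distances by at most a factor $\sqrt P$. By (2) and Remark 1, the consensus component of $s$ is constant and enters no right-hand side. Subtracting it maps solutions to solutions and changes neither $x$ nor the distance to $\mathcal E$. It therefore suffices to work on the closed, forward invariant set
$$\mathcal M=\Delta\times\mathbb R^{P(r+c)}\times\mathcal Z,$$
where the distance to $\mathcal E$ equals the distance to $\mathcal E_0=\mathcal E\cap\mathcal M$.

For a δ-passive EDM, define the energy
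$$U(\xi)=S(x,p)+\tfrac12\|\dot z\|^2+\tfrac12\|\dot s\|^2,$$
where $p$, $\dot z$, and $\dot s$ stand for the right-hand sides in (2). This function is continuous and nonnegative, and its zero set in $\mathcal M$ is $\mathcal E_0$.

**Lemma 1:** If the EDM is Nash stationary, then $\mathcal E_0$ is nonempty and compact, and its projection onto the $x$-coordinate is $\operatorname{GNE}(f)$.

**Lemma 2:** If the EDM is δ-passive with informative $\sigma$, then $U$ is nonincreasing along solutions. Moreover, a bounded solution on $[0,\infty)$ along which $U$ is constant is an equilibrium.

**Theorem 1 ([1, Theorem 1]):** Let Standing Assumptions 1–3 hold, and connect the PDM (1) to a Nash stationary, δ-passive EDM with informative $\sigma$. Then $\operatorname{GNE}(f)$ is asymptotically stable, in the following sense.

- i) The set $\mathcal E$ is nonempty, and its projection onto the $x$-coordinate is $\operatorname{GNE}(f)$.
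- ii) For every $\varepsilon>0$ there is $\theta>0$ such that each solution starting within distance $\theta$ of $\mathcal E$ stays within distance $\varepsilon$ of $\mathcal E$ and converges to $\mathcal E$.

In particular, along these solutions $x(t)$ stays within $\varepsilon$ of $\operatorname{GNE}(f)$ and converges to that set.

*Proof of Lemma 1:* By Remark 1, $\dot s=0$ means that all blocks $z^k$ equal one vector $\operatorname{col}(\eta,\lambda)$, with $\eta\in\mathbb R^r$ and $\lambda\in\mathbb R^c$. The equation $\dot z=0$ then reads
$$\bar L^\top s=Bx-\beta-Jz .$$
It has a solution $s\in\mathcal Z$ exactly when the blocks on the right sum to zero, that is, when $\eta=Cx/\sqrt P$ and $Ax=b$. In that case $s$ is unique and affine in $x$, and $p=f(x)-A^\top\lambda$. By Nash stationarity, the remaining equation $\dot x=0$ says
$$
(y-x)^\top f(x)\le\lambda^\top(Ay-b)\qquad\text{for all }y\in\Delta.\tag{4}
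$$
Thus $\mathcal E_0$ is the image of the closed set
$$\mathcal K=\{(x,\lambda)\in\mathcal X\times\mathbb R^c:\text{(4) holds}\}$$
under an affine map that preserves $x$.

Linear programming duality states that $x\in\mathcal X$ maximizes a linear function $g^\top y$ over $\mathcal X$ if and only if, for some $\lambda$, it maximizes $(g-A^\top\lambda)^\top y$ over the polytope $\Delta$. Taking $g=f(x)$ shows that $\mathcal K$ projects onto $\operatorname{GNE}(f)$. The GNEs are the fixed points of the continuous map $x\mapsto\operatorname{proj}_{\mathcal X}(x+f(x))$ on the nonempty compact convex set $\mathcal X$, so one exists by Brouwer's theorem.

It remains to bound $\lambda$. By Standing Assumption 2, $A$ maps $\ker A_\Delta$ onto $\mathbb R^c$. Perturbing the positive feasible point along $\ker A_\Delta$ shows that $\{Ay:y\in\Delta\}$ contains a closed ball of some radius $\rho>0$ about $b$. Given $(x,\lambda)\in\mathcal K$ with $\lambda\ne0$, choose $y\in\Delta$ with $Ay-b=-\rho\lambda/\|\lambda\|$. Then (4) gives
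$$\rho\|\lambda\|\le(x-y)^\top f(x)\le\operatorname{diam}(\Delta)\max_\Delta\|f\| .$$
Hence $\mathcal K$ is compact, and so is $\mathcal E_0$. ∎

*Proof of Lemma 2:* Since $\sigma\ge0$, inequality (3) bounds the linear function $v\mapsto(\nabla_pS-\mathcal V)^\top v$ from above, which forces $\nabla_pS=\mathcal V$. Together with (3) at $v=0$, this gives
$$\tfrac{d}{dt}S(x,p)\le-\sigma(x,p,0)+\dot x^\top\dot p$$
along solutions. Solutions are continuously differentiable, so we may differentiate (2):
$$
\ddot z=-(J+\bar L)\dot z-\bar L^\top\dot s+B\dot x,\qquad\ddot s=\bar L\dot z,\qquad\dot p=\mathrm D\tilde f(x)\dot x-B^\top\dot z.\tag{5}
$$
In the sum $\dot x^\top\dot p+\dot z^\top\ddot z+\dot s^\top\ddot s$, the terms $\pm\dot z^\top B\dot x$ cancel, as do the terms $\pm\dot s^\top\bar L\dot z$. Since $\dot x^\top\mathrm D\tilde f(x)\dot x\le0$, we obtain
$$
\dot U\le-\sigma(x,p,0)-\|J\dot z\|^2-\dot z^\top\bar L\dot z\le0.\tag{6}
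$$

If $U$ is constant, all three terms in (6) vanish at all times. Informativeness and Remark 1 then give $\dot x=0$, $J\dot z=0$, and $\bar L\dot z=0$. By (5), $\ddot s=0$, and so $\ddot z=-\bar L^\top\dot s$ is constant. The solution is therefore a polynomial in $t$. If it is bounded on $[0,\infty)$, it is constant. ∎

*Proof of Theorem 1:* Claim i) follows from Lemma 1. For ii), fix $\varepsilon>0$. Since $\mathcal E_0$ is compact, so is the set $\Gamma$ of points of $\mathcal M$ at distance exactly $\varepsilon$ from $\mathcal E_0$. Hence $U\ge\mu$ on $\Gamma$ for some $\mu>0$. By continuity and compactness, there is $\theta\in(0,\varepsilon)$ such that $U<\mu$ within distance $\theta$ of $\mathcal E_0$. A solution starting there never reaches $\Gamma$, because $U$ is nonincreasing. It thus stays within $\varepsilon$ of $\mathcal E_0$ and is bounded.

Along this solution, $U$ decreases to a limit $U_\infty$. Let $\bar\xi=\lim_j\xi(t_j)$, with $t_j\to\infty$, be any limit point. By continuous dependence, the solution starting at $\bar\xi$ is $t\mapsto\lim_j\xi(t_j+t)$. It is bounded and has constant energy $U_\infty$, so $\bar\xi\in\mathcal E_0$ by Lemma 2. All limit points of the bounded solution $\xi(t)$ lie in $\mathcal E_0$, and therefore it converges to $\mathcal E_0$. ∎

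*Remark 2:* The reduced-order model [1, (7)] is (2) restricted to $s\in\mathcal Z$ and written in other linear coordinates. The proof above thus also shows that its closed-loop equilibria form a nonempty, compact, asymptotically stable set.

## IV. AN ILLUSTRATIVE EXAMPLE

The following example, which is not needed for the proof, shows that Theorem 1 cannot be made global. Take two populations of unit mass with two strategies each, and let $w_{12}=w_{21}=1$. Set $\tilde f=0$, $C=0$, $A^k=[1,\;0]$, and $b^k=1/2$. Standing Assumptions 1–3 hold, and $\operatorname{GNE}(f)=\mathcal X=\{x\in\Delta:x_1^1+x_1^2=1\}$.

Let agents switch strategy at rate $\varphi(\tau)=\max(\tau,0)e^{-\tau}$ when the payoff gain is $\tau$. With $d^k=p_2^k-p_1^k$, this gives
$$\dot x_2^k=-\dot x_1^k=x_1^k\varphi(d^k)-x_2^k\varphi(-d^k),$$
which is an EDM because $\varphi$ is nonnegative, bounded, and Lipschitz. Put $\Phi(\tau)=\int_0^\tau\varphi$, and take the standard storage function for pairwise comparison dynamics (see [6, Proposition III.7]):
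$$S=\sum_k\big[x_1^k\Phi(d^k)+x_2^k\Phi(-d^k)\big].$$
Then $\nabla_pS=\mathcal V$. Since $\varphi(\tau)\Phi(-\tau)=0$, inequality (3) holds with equality for
$$\sigma=\sum_k\big[x_1^k\varphi(d^k)\Phi(d^k)+x_2^k\varphi(-d^k)\Phi(-d^k)\big].$$
Each of $\mathcal V$, $S$, and $\sigma$ vanishes exactly when neither population puts mass on a strictly worse strategy. All hypotheses of Theorem 1 are therefore met.

Start both populations at $x_1^k=1$, $q_3^k=5$, and $q_1^k=q_2^k=q_4^k=0$. By symmetry, $x_1^k=a$ and $q_3^k=\lambda$ do not depend on $k$, and while $\lambda>0$,
$$\dot a=-a\lambda e^{-\lambda},\qquad\dot\lambda=a-\tfrac12 .$$
Suppose that $a$ first reaches $3/4$ at time $T$. Then $\dot\lambda\ge1/4$ on $[0,T]$, so
$$\tfrac14=\int_0^Ta\lambda e^{-\lambda}\,dt\le4\int_5^\infty\tau e^{-\tau}\,d\tau=24e^{-5}<0.17,$$
a contradiction. Hence $Ax(t)-b=2a(t)-1>1/2$ for all $t\ge0$, and $x(t)$ does not approach $\operatorname{GNE}(f)$.

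## V. CONCLUDING REMARKS

We have reproved the local asymptotic stability theorem of [1] under its original hypotheses. The proof separates their roles. Nash stationarity and the constraint qualification serve only to identify and bound the equilibria, while δ-passivity and contractivity serve only in the energy argument. Section IV shows that a global version needs a further assumption. By the last paragraph of the proof of Theorem 1, any assumption that keeps all solutions bounded is enough.
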